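\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Minimax Learning Exponent for POMDPs with Continuous Spaces and Bounded Transition Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the minimax exponent for learning a near-optimal policy of a partially observed Markov decision process (POMDP) whose prior and transition kernel have bounded densities with respect to a common probability measure. The hidden state space is unknown, and no continuity in the hidden state is imposed. The observation and action spaces are cubes of dimensions $d_\Y$ and $d_\U$, or finite sets of dimension zero. The channel density is $s_\Y$-H\"older in the observation, and the transition density and the cost are $s_\U$-H\"older in the action. For a fixed discount factor, with restarts and observed costs, we show that $\eps^{-2-\kappa+o(1)}$ samples are necessary and sufficient for loss $\eps$, where $\kappa=\max\{d_\Y/s_\Y,d_\U/s_\U\}$. This is already the exponent of memoryless problems, and it requires neither filter stability nor observability. If the transition density is also bounded below, a single trajectory gives the same exponent for the average cost and, from the stationary prior, uniformly in the discount factor. The main step shows that windows of length $o(\log(1/\eps))$, recorded under random actions, determine the discounted cost of every policy up to $\eps$. The results are statistical, as the model is fitted by exhaustive search.
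\end{abstract}

\section{Introduction}

A near-optimal controller for a POMDP may have to use a long history, and with continuous spaces it may have to resolve each entry of that history finely. When the model is unknown, both requirements appear to cost samples. We first recall what is known about this cost.

Finite window policies are near optimal under controlled filter stability, and they can be found by Q-learning \cite{KY22,KY23}. Kara, Bayraktar and Y\"uksel \cite{KBY} extend this approach to continuous observations by quantization; see \cite{DKY,Kara26} for later developments. Their learning guarantee is asymptotic. To make their error bound smaller than $\eps$, one takes of order $\eps^{-d_\Y}$ bins and a window of order $\log(1/\eps)$, so the Q-table has $\exp(\Theta(\log^2(1/\eps)))$ entries. They ask whether resources are better spent on resolution or on window length. They also construct approximations with finitely many hidden states, and note that these may not be learnable without access to the hidden process.

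Finite sample bounds for window methods on finite spaces are given in \cite{CHS,JK}. Jordan and Kamgarpour \cite{JK} obtain an efficient algorithm for strictly positive kernels. Once the window is long enough for loss $\eps$, it uses about $\eps^{-2-\eta}$ samples, where $\eta>0$ depends on the forgetting rate and the number of actions. Hu and Wager \cite{HW} prove that an excess exponent of this type is unavoidable for off-policy evaluation when only mixing and overlap are assumed. Without structural assumptions, combination locks force a sample size exponential in the horizon \cite{KAL}.

Another line of work excludes such examples by requiring that the observations reveal enough about the hidden state, or that a predictive representation be well conditioned \cite{JKKL,GMR,LNSJ,CBM}. Similarly, nonparametric hidden Markov models with finitely many states can be estimated at essentially the rate of a single density under linear independence conditions \cite{DGL}. We impose no condition of this kind.

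The work closest to our method is that of Dann, Mansour, Mohri, Sekhari and Sridharan \cite{DMMSS}. For a memoryless policy in a finite rank MDP, they use the Cayley--Hamilton theorem to extrapolate expected rewards from a short initial segment. Here the transition operators have infinite rank, and a history dependent policy multiplies a continuum of non-commuting operators, so there is no single closed-loop matrix to which that theorem applies.

\medskip
\noindent{\bf Contributions.} We consider models with bounded prior and transition densities that are H\"older in the observation and the action (Assumption \ref{as:main}). For a fixed discount factor, with restarts and observed costs, we prove that the minimax number of samples for loss $\eps$ is
\begin{equation}\label{eq:kappa}
\eps^{-2-\kappa+o(1)},\qquad \kappa:=\max\{d_\Y/s_\Y,\ d_\U/s_\U\}.
\end{equation}
The exponent does not involve the hidden space, the density bound, the discount factor or a forgetting rate.

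In Section \ref{sec:extra}, we show that two models which nearly agree on short windows under random actions nearly agree on much longer horizons under every policy. A Fredholm determinant replaces the characteristic polynomial of \cite{DMMSS}. Non-commuting products are reduced to powers of one operator by taking tensor powers, a device from the study of the joint spectral radius \cite{BN}.

In Section \ref{sec:quant}, we estimate the law of a short window at the rate of a single variable. The estimator is a sparse grid in the sense of Smolyak \cite{Smolyak,DTU}.

Section \ref{sec:learn} combines these results into a learner which returns a model with finitely many hidden states. For systems with bounded unknown nonlinearities, Gaussian noise and finitely many actions, it gives sample exponents arbitrarily close to $2$ in every dimension.

In Section \ref{sec:mix}, we add a lower bound on the transition density, and treat a single trajectory and the average cost. Section \ref{sec:lower} proves the matching lower bounds.

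All of these results concern the exponent. The terms $o(1)$ may decay slowly, and we do not bound the running time of the learner.

\subsection{Regularity Notions and Trace Class Operators}\label{sec:tools}

For $s>0$ and a function $h$ on $[0,1]^d$, let $j=\lceil s\rceil-1$. The norm $\|h\|_s$ is the largest of the supremum norms of the partial derivatives of order at most $j$ and the $(s-j)$-H\"older constants of those of order $j$. Thus $s=1$ means bounded and Lipschitz. On a finite set we put $d=0$, $s=1$ and $\|h\|_s=\|h\|_\infty$. The letter $\lambda$ denotes the uniform probability measure on a cube, a finite set, or a product of these.

We use the following facts about the trace norm $\|\cdot\|_\tr$ and the Hilbert--Schmidt norm $\|\cdot\|_{\rm HS}$; see \cite[Chapters 1--3]{Simon}.
\begin{itemize}
\item We have $\|KK'\|_\tr\le\|K\|_{\rm HS}\|K'\|_{\rm HS}$. If $\nu$ is a probability measure, the Hilbert--Schmidt norm of an integral operator on $L^2(\nu)$ is at most the supremum norm of its kernel.
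\item The trace norm is additive under direct sums and multiplicative under tensor products. The sets $\{\|K\|_\tr\le r\}$ are convex and closed in operator norm.
\item The Fredholm determinant $\det(I-zK)=\sum_i d_iz^i$ satisfies $d_0=1$ and $|d_i|\le\|K\|_\tr^i/i!$. It is multiplicative, and $\det(I-\langle a,\cdot\rangle\xi)=1-\langle a,\xi\rangle$.
\end{itemize}

\section{Partially Observed Markov Decision Processes and the Learning Problem}

The hidden state space $\X$ is standard Borel. Each of the observation space $\Y$ and the action space $\U$ is a unit cube or a finite set, and $\U$ has at least two points. A model $\M$ consists of $\X$, a prior $\mu$, a transition kernel $\mathcal T$, a channel $O$ and a Borel cost $c$. The process evolves as
\[
X_0\sim\mu,\qquad Y_t\sim O(\cdot|X_t),\qquad X_{t+1}\sim\mathcal T(\cdot|X_t,U_t).
\]
A policy $\gamma$ is a sequence of Borel maps $U_t=\gamma_t(Y_{[0,t]},U_{[0,t-1]})$. For $\beta\in(0,1)$, let
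\[
J_\beta(\M,\gamma)=\sum_{t\ge0}\beta^tE^\gamma[c(X_t,U_t)],\qquad J^*_\beta(\M)=\inf_\gamma J_\beta(\M,\gamma).
\]
Fix $A\ge2$ and $s_\Y,s_\U>0$.

\begin{assumption}\label{as:main}
There are a probability measure $\nu$ on $\X$ and nonnegative Borel functions $p_0,f,g$ with
\[
\mu(dx)=p_0(x)\nu(dx),\quad \mathcal T(dx'|x,u)=f(x',x,u)\nu(dx'),\quad O(dy|x)=g(x,y)\lambda(dy),
\]
such that for all $x,x'\in\X$:
\begin{itemize}
\item[a.] $p_0(x)\le A$ and $\|f(x',x,\cdot)\|_{s_\U}\le A$;
\item[b.] $\|g(x,\cdot)\|_{s_\Y}\le A$;
\item[c.] $0\le c\le1$ and $\|c(x,\cdot)\|_{s_\U}\le A$.
\end{itemize}
\end{assumption}

We write $\cM$ for the class of these models, and call $\Y,\U,s_\Y,s_\U,A$ the \emph{class parameters}. The class contains reducible hidden chains and uninformative channels, so its filters need not be stable.

A learner knows only the class parameters and the cost criterion. It interacts with the system for $n$ time steps. At each step it sees $Y_t$, chooses $U_t$, and then sees the realized cost $c(X_t,U_t)$, as in the Q-learning algorithm of \cite{KBY}. Except in Section \ref{sec:mix}, it may restart the system from $\mu$. At the end it returns a policy. We put
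\[
r_n:=n^{-1/(2+\kappa)}.
\]
Unless stated otherwise, constants $C$ depend only on the class parameters. The same holds for $n^{o(1)}$, which denotes a quantity bounded by $C_\eta n^\eta$ for every $\eta>0$, and for the meaning of ``large $n$''.

\subsection{Representation of Finite Windows by Operator Products}

A \emph{letter} is a pair $z=(y,u)$ and a \emph{word} is a finite sequence of letters. Each letter defines an operator on $L^2(\nu)$ by
\[
(L_zh)(x')=\int f(x',x,u)g(x,y)h(x)\,\nu(dx).
\]
For $w=(z_0,\dots,z_{t-1})$ we put $L_w=L_{z_{t-1}}\cdots L_{z_0}$. For $\phi\in\{1,c\}$ and $t\geq 1$, the \emph{window function} is
\begin{align}
F^\phi(w)&=\big\langle g(\cdot,y_{t-1})\phi(\cdot,u_{t-1}),\ L_{z_{t-2}}\cdots L_{z_0}p_0\big\rangle\label{eq:op}\\
&=\int p_0(x_0)\prod_{i=0}^{t-1}g(x_i,y_i)\prod_{i=0}^{t-2}f(x_{i+1},x_i,u_i)\ \phi(x_{t-1},u_{t-1})\,\nu^{\otimes t}(dx).\label{eq:prod}
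\end{align}
We set $F^1(\emptyset)=1$. Note that $0\le F^c\le F^1\le A^t$.

Let $w^\gamma(y)$ be the word produced by a policy $\gamma$ from the observations $y\in\Y^t$. Then $F^1(w^\gamma(\cdot))$ is the density of $Y_{[0,t-1]}$ under $\gamma$, and
\begin{equation}\label{eq:cost}
E^\gamma[c(X_{t-1},U_{t-1})]=\int_{\Y^t}F^c(w^\gamma(y))\,\lambda(dy).
\end{equation}
Consider two models $\M,\M'$, each with its own hidden space and cost. We compare them through
\begin{align*}
\delta_N(\M,\M')&=\max_\phi\sup_{1\le|w|\le N}|F^\phi(w)-F'^\phi(w)|,\\
\cE_t(\M,\M')&=\max_\phi\sup_\gamma\int_{\Y^t}\big|F^\phi(w^\gamma(y))-F'^\phi(w^\gamma(y))\big|\,\lambda(dy).
\end{align*}
The first distance can be estimated from short experiments. The second controls performance.

\section{Extrapolation from Short Windows}\label{sec:extra}

We bound $\cE_t$ in terms of $\delta_N$ for $t$ much larger than $N$. We begin with the powers of one operator. Let
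\[
\rho_k:=\frac{6\,(3/2)^{k+1}}{(k+1)!},
\]
and read a maximum over the empty set as zero.

\begin{lemma}\label{lem:det}
Let $\Phi$ be an operator on a separable Hilbert space with $\|\Phi\|_\tr\le1/2$. Let $\|a\|,\|\xi\|\le1$ and $m_j=\langle a,\Phi^j\xi\rangle$. Then for every $k\ge0$,
\[
\sup_{j\ge0}|m_j|\le\max\Big\{\max_{j<k}|m_j|,\ \rho_k\Big\}.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:det}.
\end{proof}

The next lemma extends this to arbitrary products from a family of operators.

\begin{lemma}\label{lem:words}
Let $(\V,\lambda)$ be a probability space with nested finite partitions $\mathcal P_0,\mathcal P_1,\dots$. Suppose that, for some $D\geq1$, each cell of $\mathcal P_\ell$ has measure at least $2^{-D(\ell+1)}$. Let $B_v$, $v\in\V$, be operators on a real separable Hilbert space with $\|B_v\|_\tr\le1/2$, and with $\|B_v-B_{v'}\|\le2^{-\ell-2}$ whenever $v,v'$ share a cell of $\mathcal P_\ell$. For $\|a\|,\|\xi\|\le1$, define
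\[
h_J(v_1,\dots,v_J)=\langle a,B_{v_J}\cdots B_{v_1}\xi\rangle .
\]
Let $\theta\in(0,1)$ and $q=\lceil D/\theta\rceil$. Then for all $J,k\ge0$,
\[
\|h_J\|_\infty\le(6/\theta)^J\max\Big\{\max_{j<k}\|h_j\|_\infty,\ \rho_k^{1/(2q)}\Big\}^{1-\theta}.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:words}.
\end{proof}

The loss $6/\theta$ per factor does not depend on $D$. We can therefore let each factor represent a long block of time steps, and make the loss per step as small as we wish. For this we need a trace norm bound whose average does not grow with the length of the block.

\begin{lemma}\label{lem:block}
Let $\M\in\cM$ and $b\ge3$. For a word $v=(z_1,\dots,z_b)$, put $P(v)=\int L_{z_b}\cdots L_{z_3}1\,d\nu$. Then $\|L_v\|_\tr\le A^5P(v)$. Moreover, $P(v)$ integrates to one over $y_1,\dots,y_b$ whenever each $u_i$ is a Borel function of $y_1,\dots,y_i$.
\end{lemma}
\begin{proof}
Each $L_z$ has a nonnegative kernel bounded by $A^2$. For $h\ge0$,
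\begin{equation}\label{eq:mass}
\int L_zh\,d\nu=\int g(x,y)h(x)\,\nu(dx),\qquad L_zh\le A\int L_zh\,d\nu .
\end{equation}
Hence the kernel of $L_{z_b}\cdots L_{z_2}$ at $(x',x)$ is at most $A^2(L_{z_b}\cdots L_{z_3}1)(x')\le A^3P(v)$. It follows that
\[
\|L_v\|_\tr\le\|L_{z_b}\cdots L_{z_2}\|_{\rm HS}\|L_{z_1}\|_{\rm HS}\le A^5P(v).
\]
By \eqref{eq:mass}, $P(v)$ does not depend on $u_b$, and integrating over $y_b$ removes the last operator. Repeating this step proves the second claim.
\end{proof}

\begin{theorem}\label{thm:extra}
For every $\theta\in(0,1)$ there is a constant $C_\theta$, depending only on $\theta$ and the class parameters, such that for all $\M,\M'\in\cM$ and all $t,N\ge1$,
\[
\cE_t(\M,\M')\le C_\theta\,e^{\theta t}\Big(\delta_N(\M,\M')^{1-\theta}+N^{-N/C_\theta}\Big).
\]
\end{theorem}
\begin{proof}
Choose $b\ge3$ with $36A^5/\theta\le e^{\theta b}$, and let $\V=(\Y\times\U)^b$. Primed symbols refer to $\M'$. On $L^2(\nu)\oplus L^2(\nu')$ define
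\[
B_v=\frac{L_v\oplus L'_v}{6A^5\omega(v)},\qquad\text{where}\quad\omega(v)=\frac{1+P(v)+P'(v)}3 .
\]
Lemma \ref{lem:block} gives $\|B_v\|_\tr\le1/2$.

Since $\omega\ge1/3$, Assumption \ref{as:main} makes $v\mapsto B_v$ H\"older in operator norm in the continuous coordinates. The exponent is $\min\{1,s_\Y,s_\U\}$, and the constant depends only on $b$ and the class parameters. Let $\mathcal P_\ell$ separate all values of the finite coordinates and cut each real coordinate into intervals of length $2^{-D_0(\ell+1)}$. For a large enough integer $D_0$, the hypotheses of Lemma \ref{lem:words} hold with some $D$. Thus $D$, and $q=\lceil D/\theta\rceil$, depend only on $\theta$ and the class parameters.

Write a word of length $t$ as $w=(v_1,\dots,v_J,w_*)$, with $v_j\in\V$ and $1\le|w_*|\le b$. Fix $\phi$ and $w_*$. By \eqref{eq:op},
\[
F^\phi(w)=\langle a_*,L_{v_J}\cdots L_{v_1}p_0\rangle,
\]
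where $a_*$ does not depend on $J$ or the $v_j$, and $\|a_*\|\le A^{2b}$. Take $a=(a_*,-a'_*)/(2A^{2b})$ and $\xi=(p_0,p_0')/(2A)$. Then, for every $J\ge 0$,
\[
F^\phi(w)-F'^\phi(w)=4A^{2b+1}\prod_{j=1}^J\big(6A^5\omega(v_j)\big)\ h_J(v_1,\dots,v_J).
\]
The factor in front of $h_J$ is at least one. With $k=\lfloor N/b\rfloor$, a word with fewer than $k$ blocks before $w_*$ has length at most $N$. So $\|h_j\|_\infty\le\delta_N$ for $j<k$. Lemma \ref{lem:words} and the choice of $b$ now give
\[
|F^\phi(w)-F'^\phi(w)|\le4A^{2b+1}e^{\theta t}\Big(\delta_N^{1-\theta}+\rho_k^{(1-\theta)/(2q)}\Big)\prod_{j=1}^J\omega(v_j).
\]
Substitute $w=w^\gamma(y)$ and integrate over the observations, from the last to the first. By Lemma \ref{lem:block}, each $\omega(v_j)$ integrates to one. Finally, Stirling's formula gives $\rho_k^{(1-\theta)/(2q)}\le C_\theta N^{-N/C_\theta}$ for a large enough $C_\theta$.
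\end{proof}

\subsection{A Discussion on Theorem \ref{thm:extra}}

Importance sampling from uniform actions loses a factor $|\U|^t$ when $\U$ is finite, and it does not apply to deterministic policies when $\U$ is a cube. Theorem \ref{thm:extra} loses only $e^{\theta t}$, which any discount factor absorbs for small $\theta$. The remainder falls below $\eps$ at a window length of order $\log(1/\eps)/\log\log(1/\eps)$. This order cannot be improved.

\begin{example}
Let $\X=\{0,\dots,N,*\}$ and $g\equiv1$, and let $\nu$ give mass $1/2$ to $*$ and equal masses to the other points. The chain starts at $0$ with probability $1/(N+1)$, and moves from $j<N$ to $j+1$ with the same probability. All remaining mass goes to $*$. The prior and transition densities are at most $2$. The costs $c=1_{\{x=N\}}$ and $c'=0$ give $\delta_N=0$ and $\cE_{N+1}=(N+1)^{-(N+1)}$.
\end{example}

If these probabilities are replaced by one, then $\cE_{N+1}=1$, but the density bound grows with $N$. Making each advance depend on a secret action gives a combination lock as in \cite{KAL}. A fixed density bound thus forces long locks to have very small effects.

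\section{Multiresolution Quantization of the Window}\label{sec:quant}

We now estimate the window functions. In \eqref{eq:prod}, each of the $2t$ variables $y_i,u_i$ occurs in only one factor. Hence a component of $F^\phi$ that is fine in several variables at once is very small, and need not be estimated.

Consider one variable, with dimension $d$ and smoothness $s$. If it ranges over a cube, take the uniform quantizer with $2^{d\ell}$ bins. Let $\Pi_\ell$ be the orthogonal projection onto the functions that are polynomials of degree less than $s$ on each bin. If it ranges over a finite set, let $\Pi_\ell=I$. Put $\Delta_0=\Pi_0$ and $\Delta_\ell=\Pi_\ell-\Pi_{\ell-1}$.

If $\|h\|_s<\infty$, then $h=\sum_\ell\Delta_\ell h$ uniformly. Moreover, the range of $\Delta_\ell$ has an orthonormal basis $\Psi_\ell$ such that
\begin{equation}\label{eq:basis}
\|\Delta_\ell h\|_\infty\le C2^{-s\ell}\|h\|_s,\qquad|\Psi_\ell|\le C2^{d\ell},\qquad\Big\|\sum_{\psi\in\Psi_\ell}|\psi|\Big\|_\infty\le C2^{d\ell/2}.
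\end{equation}
Indeed, $\Pi_\ell$ acts on each bin as a rescaled copy of $\Pi_0$, so the convergence and the first bound follow from Taylor's theorem. For the other two, rescale a basis $\Psi_1$ to each bin of level $\ell-1$, as in \cite{Alpert}.

For words of length $t$, assign a level $\ell_i$ to each of the $2t$ variables, and let $d_i,s_i$ be the dimension and smoothness of that variable. Write $\Delta_{\bl}$ and $\Psi_{\bl}$ for the tensor products, and put $\sigma(\bl)=\sum_is_i\ell_i$. The number of bits spent on the continuous variables satisfies
\begin{equation}\label{eq:bits}
\sum_id_i\ell_i\le\kappa\,\sigma(\bl).
\end{equation}
For large $n$, we choose
\begin{equation}\label{eq:param}
N=\Big\lceil\frac{\log n}{\sqrt{\log\log n}}\Big\rceil,\qquad2^{-m}=r_n,\qquad G=\lceil\log^2n\rceil,\qquad n'=\Big\lfloor\frac n{N+G}\Big\rfloor .
\end{equation}
The gap $G$ is needed only in Section \ref{sec:mix}. The choice of $N$ ensures that $C^N=n^{o(1)}$ and $N^{-N/C}=o(1/n)$ for every fixed $C$.

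Suppose that we have $n'$ independent runs of length $N$, started from $\mu$ and driven by independent uniform actions. Let $W^{(i)}_t$ be the first $t$ letters of run $i$. Let $\phi^{(i)}_t$ be the value of $\phi(X_{t-1},U_{t-1})$ in that run, which is observed. For a word $w$ of length $t\le N$, define
\begin{equation}\label{eq:est}
\tilde F^\phi(w)=\sum_{\sigma(\bl)\le m}\ \sum_{\psi\in\Psi_{\bl}}\Big(\frac1{n'}\sum_{i=1}^{n'}\phi^{(i)}_t\psi(W_t^{(i)})\Big)\psi(w).
\end{equation}

\begin{prop}\label{prop:est}
Under Assumption \ref{as:main}, for large $n$ and with probability at least $1-1/n$,
\[
\max_\phi\sup_{1\le|w|\le N}|\tilde F^\phi(w)-F^\phi(w)|\le r_nn^{o(1)}.
\]
\end{prop}
\begin{proof}
For every fixed $\theta\in(0,1)$, summing geometric series gives $\sum_{\bl}2^{-\theta\sigma(\bl)}\le C_\theta^N$. Hence at most $2^{\theta m}C_\theta^N$ vectors satisfy $\sigma(\bl)\le m$, and the sum of $2^{-\sigma(\bl)}$ over the others is at most $2^{-(1-\theta)m}C_\theta^N$. Since $\theta$ is arbitrary,
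\begin{equation}\label{eq:count}
\#\{\bl:\sigma(\bl)\le m\}\le n^{o(1)},\qquad\sum_{\sigma(\bl)>m}2^{-\sigma(\bl)}\le r_nn^{o(1)}.
\end{equation}

Apply $\Delta_{\bl}$ under the integral in \eqref{eq:prod}. It acts separately on each factor, so \eqref{eq:basis} gives
\[
\|\Delta_{\bl}F^\phi\|_\infty\le C^N2^{-\sigma(\bl)},\qquad F^\phi=\sum_{\bl}\Delta_{\bl}F^\phi .
\]
By \eqref{eq:count}, the terms omitted from \eqref{eq:est} contribute at most $r_nn^{o(1)}$.

Now fix a retained $\psi$. The variable $\phi_t^{(i)}\psi(W^{(i)}_t)$ has mean $\int F^\phi\psi\,d\lambda$ and second moment at most $\int F^1\psi^2d\lambda\le A^N$. By \eqref{eq:basis} and \eqref{eq:bits}, its absolute value is at most $C^N2^{\kappa m/2}\le C^N\sqrt n$. By Bernstein's inequality, the error of the empirical coefficient is at most
\[
\sqrt{\frac{2A^N\log^2n}{n'}}+\frac{C^N\sqrt n\log^2n}{n'}\le n^{-1/2+o(1)},
\]
except with probability $2e^{-\log^2n}$. Over all $t$ and $\phi$ there are at most $2^{\kappa m}n^{o(1)}\le n^{1+o(1)}$ coefficients. So all these bounds hold together with probability at least $1-1/n$.

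On that event, \eqref{eq:basis}, \eqref{eq:bits} and \eqref{eq:count} bound the error from the retained terms by $2^{\kappa m/2}n^{-1/2+o(1)}=r_nn^{o(1)}$.
\end{proof}

\section{Near Optimality of Learned Finite State Models}\label{sec:learn}

Theorem \ref{thm:extra} compares two models, whereas $\tilde F$ need not come from a model. We therefore fit one. The hidden state quantization of \cite[Section 3]{KBY} shows that finitely many hidden states are enough. Let $\cM_{\rm mix}$ consist of the models in $\cM$ with $f\ge1/A$ and $p_0\ge1/A$.

\begin{lemma}\label{lem:net}
For all $N$ and $n$ there is a finite list of models in $\cM$, each with a finite hidden space, such that every model in $\cM$ is within $\delta_N$-distance $1/n$ of a member of the list. The same holds with $\cM_{\rm mix}$ in place of $\cM$.
\end{lemma}
\begin{proof}
The window functions of length at most $N$ are uniformly bounded and equicontinuous over $\cM$. By the Arzel\`a--Ascoli theorem, both classes are totally bounded for $\delta_N$. It remains to show that finite state models are dense in them.

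Take refining finite partitions of $\X$ that generate its Borel sets. Average $p_0,g,c$ over each cell of positive $\nu$-measure, and average $f$ over each pair of such cells with respect to $\nu\otimes\nu$. This defines a model whose states are the cells. Averaging preserves the normalizations, the norm bounds and the lower bounds.

The window functions of this model are given by \eqref{eq:prod}, with every factor replaced by its conditional expectation. By martingale convergence and boundedness, they converge to $F^\phi$ at each word. Equicontinuity makes the convergence uniform.
\end{proof}

\subsection{The Learning Algorithm and Its Performance}\label{sec:alg}

With the parameters \eqref{eq:param}, the learner proceeds in four steps.
\begin{itemize}
\item[1.] Record $n'$ runs of length $N$ under independent uniform actions.
\item[2.] Form the estimates \eqref{eq:est}.
\item[3.] From the list in Lemma \ref{lem:net}, select a model $\hat\M$ whose window functions are closest to $\tilde F$ in the norm of Proposition \ref{prop:est}.
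\item[4.] Return a policy $\hat\gamma_\beta$ that is optimal for $\hat\M$.
\end{itemize}

To describe the last step, put
\[
Q^\phi_p(y,u)=\int g(x,y)\phi(x,u)p(x)\,\nu(dx)
\]
for a density $p$, and use hats for the objects of $\hat\M$. The optimal cost $\hat V(p)$ from the prior $p$ is an infimum of uniformly bounded linear functions, so it is concave and Lipschitz. It satisfies the standard optimality equation
\begin{equation}\label{eq:bell}
\hat V(p)=\int\min_u\Big[\hat Q^c_p(y,u)+\beta\,\hat Q^1_p(y,u)\,\hat V\Big(\frac{\hat L_{(y,u)}p}{\hat Q_p^1(y,u)}\Big)\Big]\lambda(dy),
\end{equation}
where the bracket is zero if $\hat Q^1_p=0$. The function $\hat Q_p^1$ does not depend on $u$, the bracket is continuous in $u$, and $\U$ is compact. Hence a Borel minimizer exists, and it defines an optimal policy \cite{HL}.

\begin{theorem}\label{thm:main}
Fix $\beta\in(0,1)$ and let $\M$ satisfy Assumption \ref{as:main}. For large $n$, with probability at least $1-1/n$,
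\begin{align*}
\sup_\gamma|J_\beta(\M,\gamma)-J_\beta(\hat\M,\gamma)|&\le n^{-1/(2+\kappa)+o(1)},\\
J_\beta(\M,\hat\gamma_\beta)-J_\beta^*(\M)&\le n^{-1/(2+\kappa)+o(1)}.
\end{align*}
The terms $o(1)$ depend only on $\beta$ and the class parameters. The same bounds hold in expectation.
\end{theorem}
\begin{proof}
On the event of Proposition \ref{prop:est}, Lemma \ref{lem:net} and the triangle inequality give $\delta_N(\M,\hat\M)\le r_nn^{o(1)}$. By Theorem \ref{thm:extra} and \eqref{eq:param}, for every fixed $\theta\in(0,1)$,
\begin{equation}\label{eq:all}
\cE_t(\M,\hat\M)\le C_\theta e^{\theta t}r_n^{1-\theta}n^{o(1)}\qquad\text{for all }t\ge1 .
\end{equation}
By \eqref{eq:cost}, the first quantity in the theorem is at most $\sum_{t\ge1}\beta^{t-1}\cE_t$. Every $\theta$ with $\beta e^\theta<1$ can be used in this sum, which proves the first bound.

Since $\hat\gamma_\beta$ is optimal for $\hat\M$, the second quantity is at most twice the first. Both are always at most $1/(1-\beta)$, which gives the bounds in expectation.
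\end{proof}

The theorem makes no claim about recovering $\mathcal T$ or $O$, which are not identifiable. It shows that a finite state model adequate for control can be learned without seeing the hidden state.

\begin{corollary}\label{cor:gauss}
Fix $\beta$, $R<\infty$, the dimensions $d_\X,d_\Y$ and a finite set $\U$. Consider
\[
X_{t+1}=a(X_t,U_t)+\xi_t\in\mathbb R^{d_\X},\qquad Y_t=h(X_t)+\zeta_t\in\mathbb R^{d_\Y},
\]
where $X_0,\xi_t,\zeta_t$ are independent standard Gaussian vectors. Let $a,h,c$ be unknown Borel functions with $|a|,|h|\le R$ and $0\le c\le1$. For every $\eta>0$, there is a learner with restarts whose expected loss is $O(n^{-1/2+\eta})$, uniformly over these systems.
\end{corollary}
\begin{proof}
The prior and transition densities with respect to $\nu=\mathcal N(0,2I)$ are uniformly bounded. Replace each coordinate $y$ of the observation by $\bar y=1/(1+e^{-y})$, which loses no information. The new channel density is a product of terms $(2+2\cosh y)\varphi(y-h_i(x))$, with $\varphi$ the standard normal density.

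Since $d/d\bar y=(2+2\cosh y)\,d/dy$, the $j$th derivative of such a term is bounded by $C_je^{C_j|y|}\varphi(y-h_i(x))$. The density therefore extends by zero to a smooth function on the closed cube, with derivatives bounded uniformly in $x$. Assumption \ref{as:main} then holds for every $s_\Y$, with $A$ depending on $s_\Y$. Apply Theorem \ref{thm:main} with $s_\Y$ large.
\end{proof}

\subsection{Resolution and Window Length in Learning}

These results answer the learning version of the question in \cite{KBY} on resolution and window length. For $s_\Y=s_\U=1$, the estimator \eqref{eq:est} is a signed sum of histograms of quantized windows. Each histogram distributes a common budget of at most $\kappa m$ bits over the continuous variables in a different way.

For loss $\eps$, the window has length $o(\log(1/\eps))$, and the estimator stores at most $\eps^{-\kappa-o(1)}$ numbers. Up to the term $o(1)$, this is the size of the table for one finely quantized variable. The learned policy runs the filter of $\hat\M$, so it is free to use a much longer past than the windows from which it was learned.

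\section{Learning from a Single Trajectory and the Average Cost}\label{sec:mix}

We now remove the restarts and the dependence on $\beta$. We use a mixing kernel condition of the kind employed in \cite{LO,KBY}.

\begin{assumption}\label{as:mix}
$f(x',x,u)\ge1/A$ for all $x',x,u$.
\end{assumption}

Let $\cD$ be the set of $\nu$-densities with values in $[1/A,A]$. Under uniform actions the hidden chain satisfies Doeblin's condition. It has a unique invariant law $\pi^*$, whose density lies in $\cD$. In this section $\M\in\cM_{\rm mix}$ denotes the true system with prior $\pi^*$.

A letter $(y,u)$ updates a predictor $p\in\cD$ to $L_{(y,u)}p/Q^1_p(y,u)\in\cD$. The denominator vanishes exactly when $g(\cdot,y)=0$ $\nu$-almost everywhere. For such $y$, we define the update by using the constant $1$ in place of $g(\cdot,y)$. We write $p_w$ for the result of updating the prior $p_0$ along a word $w$, and use the same conventions for $\hat\M$.

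\begin{lemma}\label{lem:mix}
For a model in $\cM_{\rm mix}$, two densities in $\cD$ updated along the same word of length $H$ end within $L^1(\nu)$-distance $A^4(1-A^{-2})^H$. For a finite state model $\hat\M\in\cM_{\rm mix}$, the oscillation of $\hat V$ on $\hat\cD$ is at most $A^2$ for every $\beta$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:mix}.
\end{proof}

We change the algorithm in two places. The $n'$ runs are now windows of one trajectory under uniform actions, each preceded by $G$ unused steps. The list in Step 3 is the one for $\cM_{\rm mix}$. For an initial law $\mu$, the average cost in the true system is
\[
J_{\rm av}(\mu,\gamma)=\limsup_{T\to\infty}\frac1T\sum_{t<T}E_\mu^\gamma[c(X_t,U_t)].
\]

\begin{theorem}\label{thm:mix}
Let the kernels and the cost satisfy Assumptions \ref{as:main} and \ref{as:mix}. Let the data be one trajectory of length $n$ under uniform actions, with any initial law. For large $n$, with probability at least $1-2/n$:
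\begin{itemize}
\item[i.] From the prior $\pi^*$,
\[
\sup_{0<\beta<1}(1-\beta)\big(J_\beta(\M,\hat\gamma_\beta)-J^*_\beta(\M)\big)\le n^{-1/(2+\kappa)+o(1)}.
\]
\item[ii.] For every initial law $\mu$,
\[
J_{\rm av}(\mu,\hat\gamma_{1-1/n})-\inf_\gamma J_{\rm av}(\mu,\gamma)\le n^{-1/(2+\kappa)+o(1)}.
\]
\end{itemize}
The terms $o(1)$ depend only on the class parameters.
\end{theorem}
\begin{proof}
\emph{Step 1: the fitted model.} Conditionally on the earlier windows, the law of the state at the start of a window differs from $\pi^*$ by at most $(1-1/A)^G$ on any event. The windows can therefore be coupled with independent runs from $\pi^*$, with failure probability at most $n(1-1/A)^G\le1/n$. Thus \eqref{eq:all} holds with probability at least $1-2/n$. Fix a model $\hat\M$ for which it holds.

\emph{Step 2: prediction errors at all times.} Define
\[
e(p,\hat p)=\sum_{\phi\in\{1,c\}}\int\max_u\big|Q^\phi_p(y,u)-\hat Q^\phi_{\hat p}(y,u)\big|\,\lambda(dy).
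\]
This is at most $4$, and it is $2$-Lipschitz in each argument for the $L^1$ norm. It also makes sense when $p\,d\nu$ is replaced by any law on $\X$. Let $W_t$ be the first $t$ letters of the true system, and let $\pi_t$ be the conditional law of $X_t$ given $W_t$. Put
\[
e_t(\mu)=\sup_\gamma E_\mu^\gamma\big[e(\pi_t,\hat p_{W_t})\big].
\]
Both models satisfy $F^\phi(w,y,u)=F^1(w)Q^\phi_{p_w}(y,u)$. Since $\hat Q^\phi\le\hat Q^1$,
\[
F^1(w)\big|Q^\phi_{p_w}-\hat Q^\phi_{\hat p_w}\big|(y,u)\le|F^\phi-\hat F^\phi|(w,y,u)+|F^1-\hat F^1|(w)\,\hat Q^1_{\hat p_w}(y,u).
\]
A Borel maximizer in $u$ of the left side can serve as the last action of a policy. Integrating, and setting $\cE_0=0$, we get
\begin{equation}\label{eq:short}
e_t(\pi^*)\le2(\cE_{t+1}+\cE_t).
\end{equation}

Let $H=\lceil A^2\log n\rceil$ and $t>H$, and let $w$ be the last $H$ letters of $W_t$. For any $\mu$, the density of $\pi_{t-H}$ lies in $\cD$. Lemma \ref{lem:mix}, applied to both models, gives
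\[
e(\pi_t,\hat p_{W_t})\le e(p_w,\hat p_w)+4A^4/n .
\]
Conditionally on $W_{t-H}$, the word $w$ is generated by some policy from the prior $\pi_{t-H}\le A^2\pi^*$. Therefore
\begin{equation}\label{eq:long}
e_t(\mu)\le A^2e_H(\pi^*)+4A^4/n\qquad(t>H).
\end{equation}
For $t\le H+1$ we have $e^{\theta t}\le e^2n^{\theta A^2}$, and $\theta$ in \eqref{eq:all} is arbitrary. So \eqref{eq:short} and \eqref{eq:long} yield
\begin{equation}\label{eq:unif}
\sup_{t\ge0}e_t(\pi^*)+\sup_\mu\sup_{t>H}e_t(\mu)\le r_nn^{o(1)}.
\end{equation}

\emph{Step 3: costs.} Let $\bar J=(1-\beta)\inf_{\hat\cD}\hat V$ and $Z_t=\hat V(\hat p_{W_t})-\inf_{\hat\cD}\hat V$. By Lemma \ref{lem:mix}, $0\le Z_t\le A^2$. Subtract $\beta\inf_{\hat\cD}\hat V$ from both sides of \eqref{eq:bell} at $p=\hat p_{W_t}$. Then replace the weights $\hat Q^\phi$ by the true ones, keeping the update of $\hat p$ unchanged. For any choice of actions, this changes the integral by at most $A^2e(\pi_t,\hat p_{W_t})$. Hence
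\begin{align*}
E_\mu^\gamma[c(X_t,U_t)+\beta Z_{t+1}-Z_t]&\ge\bar J-A^2e_t(\mu)\qquad\text{for every }\gamma,\\
E_\mu^{\hat\gamma_\beta}[c(X_t,U_t)+\beta Z_{t+1}-Z_t]&\le\bar J+A^2e_t(\mu).
\end{align*}
Summing with weights $\beta^t$ and $\mu=\pi^*$, the terms $Z_t$ telescope to the constant $-Z_0$. Thus
\[
J_\beta(\M,\hat\gamma_\beta)-J^*_\beta(\M)\le2A^2\sum_t\beta^te_t(\pi^*).
\]
Averaging over $t<T$ instead and letting $T\to\infty$ gives
\[
J_{\rm av}(\mu,\hat\gamma_\beta)-J_{\rm av}(\mu,\gamma)\le A^2(1-\beta)+2A^2\sup_{t>H}e_t(\mu).
\]
Both claims now follow from \eqref{eq:unif}.
\end{proof}

\section{Matching Lower Bounds}\label{sec:lower}

The lower bounds come from two memoryless problems, a continuum-armed bandit and binary classification. The arguments are classical \cite{Kleinberg,Tsybakov}. We verify that the instances belong to our classes and that history dependent policies do not help.

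\begin{theorem}\label{thm:lower}
Let $n\ge1$ and $\beta\in(0,1)$. For every learner, possibly adaptive, randomized and using restarts, there is a two-state model $\M\in\cM_{\rm mix}$ with prior $\pi^*$ for which the returned policy $\hat\gamma$ satisfies
\[
(1-\beta)E\big[J_\beta(\M,\hat\gamma)-J_\beta^*(\M)\big]\ge C^{-1}\beta\,n^{-1/(2+\kappa)}.
\]
The corresponding statement for the average cost holds with lower bound $C^{-1}n^{-1/(2+\kappa)}$.
\end{theorem}
\begin{proof}
We use the following bumps on a cube of dimension $d$ with smoothness $s$. Fix a smooth nonzero $\chi$ supported in its interior, with $|\chi|\le1$. Let $j=\lceil n^{1/(2s+d)}\rceil+1$, and let $\chi_1,\dots,\chi_K$ be the rescaled copies of $\chi$ on the $K=j^d$ subcubes of side $1/j$. Put $\eps=c_1j^{-s}$. For a small enough constant $c_1\le1/8$,
\begin{equation}\label{eq:bump}
\Big\|\eps\sum_i\sigma_i\chi_i\Big\|_s\le\frac14\ \text{ if all }|\sigma_i|\le1,\qquad\frac{n\eps^2}K\le\frac1{64},\qquad\eps\ge C^{-1}n^{-1/(2+d/s)}.
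\end{equation}
If $\U$ is finite, we use the indicators of two of its points and $\eps=n^{-1/2}/8$. Then \eqref{eq:bump} holds with $d=0$.

In both families below, $\nu$ is uniform and the observations are independent and uniform. The law of the observations and actions under a fixed policy therefore does not depend on the model.

\emph{The action space.} Take bumps on $\U$ with $\chi\ge0$ and $\max\chi=1$. Let $\X=\{0,1\}$, $g\equiv1$ and $c(x,u)=x$. In model $i$, let $\mathcal T(1|x,u)=1/2-\eps\chi_i(u)$. These models share the same $\pi^*$, which we take as the prior, and they belong to $\cM_{\rm mix}$. The loss of $\gamma$ in model $i$, multiplied by $1-\beta$, is
\[
\beta\eps(1-\tau_i(\gamma)),\qquad\text{where}\quad\tau_i(\gamma)=(1-\beta)\sum_t\beta^tE^\gamma[\chi_i(U_t)].
\]
The $\tau_i$ are nonnegative and their sum is at most one.

Let model $0$ have the same prior and $\mathcal T(1|x,u)=1/2$. Let $n_i$ count the training actions at which $\chi_i\neq0$. By the chain rule, the relative entropy of the data under model $0$ with respect to model $i$ is at most $4\eps^2E_0[n_i]$. Pinsker's and Jensen's inequalities give
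\[
\frac1K\sum_iE_i[\tau_i(\hat\gamma)]\le\frac1K+\sqrt{\frac{2n\eps^2}K}\le\frac34 .
\]
So some model has expected normalized loss at least $\beta\eps/4$.

\emph{The observation space.} This case is needed only if $d_\Y\ge1$. Take bumps on $\Y$ with $\int\chi=0$, and let $c_0=\int|\chi|$. Let the $X_t$ be independent and uniform on $\{-1,1\}$. For $\sigma\in\{-1,1\}^K$, put
\[
g(x,y)=1+x\eps\sum_i\sigma_i\chi_i(y),\qquad c(x,u)=\frac{1-x\,a(u)}2 .
\]
Here $a(u)=2u_1-1$ if $\U$ is a cube, and $a$ is any map onto $\{-1,1\}$ if $\U$ is finite. These models belong to $\cM_{\rm mix}$. The conditional mean of $X_t$ given the history is $\eps\sum_i\sigma_i\chi_i(Y_t)$. The normalized loss is therefore
\[
\frac\eps2\sum_i\Big(\frac{c_0}K-\sigma_i\tau_i(\gamma)\Big),\qquad\text{where}\quad\tau_i(\gamma)=(1-\beta)\sum_t\beta^tE^\gamma[\chi_i(Y_t)a(U_t)],
\]
and $|\tau_i|\le c_0/K$.

The data are a randomized function of $n$ independent pairs $(X_t,Y_t)$. Changing one sign gives relative entropy at most $6n\eps^2/K$. By Pinsker's inequality, it changes the probability of any event by at most $1/2$. For uniformly random $\sigma$, it follows that $E[\sigma_i\tau_i(\hat\gamma)]\le c_0/(2K)$. So some model has expected normalized loss at least $c_0\eps/4$.

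The family with the larger value of $d/s$ proves the first claim. For the average cost, replace the weights $(1-\beta)\beta^t$ by uniform weights on $t<T$. The bounds averaged over each family then hold without the factor $\beta$, up to $O(1/T)$. The reverse Fatou lemma passes them to the limit superior.
\end{proof}

Theorems \ref{thm:main} and \ref{thm:lower} together prove \eqref{eq:kappa}. Theorem \ref{thm:lower} also shows that the exponent in Theorem \ref{thm:mix} is optimal.

\section{Concluding Remarks}

Under a density bound and H\"older regularity in the observation and the action, hidden dynamics do not change the minimax exponent of discounted learning with restarts. With a mixing kernel, the same holds for the average cost and a single trajectory. Two facts account for this: short windows determine long horizons, and the law of a short window can be estimated at nearly the rate of one variable.

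Several questions remain open. We have not determined the size of the factor $n^{o(1)}$, or its dependence on $A$ and $\beta$. Step 3 of the algorithm is an exhaustive search, and an efficient replacement would be valuable. Finally, systems with unbounded drift, including stable linear Gaussian ones, generally violate the density bound and are not covered.

\appendix

\section{Proof of Lemma \ref{lem:det}}\label{app:det}

Let $\Phi'=\Phi+\langle a,\cdot\rangle\xi$, so that $\|\Phi'\|_\tr\le3/2$. Write $\det(I-z\Phi)=\sum_id_iz^i$ and $\det(I-z\Phi')=\sum_id_i'z^i$. For real $z$ with $|z|<1$,
\[
I-z\Phi'=(I-z\Phi)\big(I-z\langle a,\cdot\rangle(I-z\Phi)^{-1}\xi\big).
\]
Taking determinants gives
\[
\det(I-z\Phi')=\det(I-z\Phi)\Big(1-\sum_{j\ge0}m_jz^{j+1}\Big).
\]
Comparing the coefficients of $z^{j+1}$, we obtain
\[
m_j=-\sum_{i=1}^jd_im_{j-i}+d_{j+1}-d'_{j+1}.
\]
By Section \ref{sec:tools}, $\sum_{i\ge1}|d_i|\le e^{1/2}-1<2/3$ and $|d_{j+1}-d'_{j+1}|\le\rho_j/3$. The sequence $\rho_j$ is decreasing. Hence, for $j\ge k$,
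\[
|m_j|\le\frac23\max_{i<j}|m_i|+\frac13\rho_k,
\]
and the claim follows by induction on $j$. \qed

\section{Proof of Lemma \ref{lem:words}}\label{app:words}

\emph{Moments.} The map $v\mapsto B_v$ is a uniform limit of simple functions, so the integral
\[
\Phi=\int B_v^{\otimes2q}\,\lambda(dv)
\]
exists in operator norm. By Section \ref{sec:tools}, $\|\Phi\|_\tr\le2^{-2q}\le1/2$. Moreover,
\[
\big\langle a^{\otimes2q},\Phi^J\xi^{\otimes2q}\big\rangle=\int h_J^{2q}\,d\lambda^{\otimes J}.
\]
Lemma \ref{lem:det} therefore gives
\begin{equation}\label{eq:mom}
\|h_J\|_{L^{2q}}\le\max\Big\{\max_{j<k}\|h_j\|_\infty,\ \rho_k^{1/(2q)}\Big\}.
\end{equation}

\emph{From moments to the supremum.} Let $E_\ell$ denote averaging over the cells of $\mathcal P_\ell$. Put $\nabla_0=E_0$ and $\nabla_\ell=E_\ell-E_{\ell-1}$. The hypotheses give $\|(\nabla_\ell B)_v\|\le2^{-\ell-1}$ and $B=\sum_\ell\nabla_\ell B$ uniformly.

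For $\bl\in\mathbb Z_+^J$, let $\nabla_{\bl}$ apply $\nabla_{\ell_j}$ to the $j$th variable, and let $S=\sum_j(\ell_j+1)$. Since $h_J$ is linear in each $B_{v_j}$,
\[
h_J=\sum_{\bl}\nabla_{\bl}h_J,\qquad\|\nabla_{\bl}h_J\|_\infty\le2^{-S}.
\]
On the other hand, each value of $\nabla_{\bl}h_J$ is a signed sum of at most $2^J$ averages of $h_J$ over sets of measure at least $2^{-DS}$. By H\"older's inequality and the choice of $q$,
\[
\|\nabla_{\bl}h_J\|_\infty\le2^J2^{DS/(2q)}\|h_J\|_{L^{2q}}\le2^J2^{\theta S/2}\|h_J\|_{L^{2q}}.
\]
Multiply the first bound to the power $\theta$ by the second to the power $1-\theta$. This gives
\[
\|\nabla_{\bl}h_J\|_\infty\le2^J2^{-\theta S/2}\|h_J\|_{L^{2q}}^{1-\theta}.
\]
Summing over $\bl$, we find
\[
\|h_J\|_\infty\le\Big(\frac2{2^{\theta/2}-1}\Big)^J\|h_J\|_{L^{2q}}^{1-\theta}\le(6/\theta)^J\|h_J\|_{L^{2q}}^{1-\theta}.
\]
Together with \eqref{eq:mom}, this proves the lemma. \qed

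\section{Proof of Lemma \ref{lem:mix}}\label{app:mix}

Both statements are of a classical type; compare \cite{LO} for the first and \cite{Platzman} for the second.

For the first, we follow the unnormalized densities $h,h'$. Suppose that $\alpha_-h'\le h\le\alpha_+h'$. Let $L$ be the operator of the next letter, with the convention of Section \ref{sec:mix}, and put
\[
\alpha=\frac{\int Lh\,d\nu}{\int Lh'\,d\nu}\in[\alpha_-,\alpha_+].
\]
Since $1/A\le f\le A$,
\[
L(h-\alpha_-h')\ge A^{-1}(\alpha-\alpha_-)\int Lh'\,d\nu\ge A^{-2}(\alpha-\alpha_-)Lh' .
\]
In the same way, $L(\alpha_+h'-h)\ge A^{-2}(\alpha_+-\alpha)Lh'$. So each update replaces $[\alpha_-,\alpha_+]$ by a subinterval whose length is smaller by the factor $1-A^{-2}$. The initial interval is $[A^{-2},A^2]$. After $H$ updates, the ratio of the normalized densities differs from one by at most
\[
\frac{\alpha_+-\alpha_-}{\alpha_-}\le A^4(1-A^{-2})^H .
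\]

For the second statement, let $S$ be the oscillation of $\hat V$ on $\hat\cD$, and let $S'$ be its oscillation on all densities. Every updated density in \eqref{eq:bell} lies in $\hat\cD$, so $S'\le1+S$. For $p,p'\in\hat\cD$ we can write $p=A^{-2}p'+(1-A^{-2})p''$ with a density $p''$. Concavity gives
\[
\hat V(p')-\hat V(p)\le(1-A^{-2})\big(\hat V(p')-\hat V(p'')\big)\le(1-A^{-2})S' .
\]
Thus $S\le(1-A^{-2})(1+S)$, and so $S\le A^2-1$. \qed

\end{document}
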